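# Batch Reinforcement Learning without Exploration: Sharp Regret Exponents for Deterministic Behavior Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When batch data are logged by a deterministic policy, they lie on a surface of measure zero and almost every other policy is singular to them. The STEEL algorithm of Chen, Qi and Wan (2023) handles singularity through a source condition tied to the data distribution. Its regret bound under singularity is at best $n^{-1/4}$, and is a constant without that condition. We determine how far the condition can be removed for Gaussian-kernel value functions. The answer depends on the smoothness of the behavior policy, and smoother policies are worse. Let the policy have Gevrey order $\alpha\ge1$, and put $\theta=\alpha d_S/(d_S+d_A)$, where $d_S$ and $d_A$ are the state and action dimensions. If $\theta<1$, every such policy forces minimax regret at least $\exp\{-(\log n)^{\theta+o(1)}\}$, and an explicit policy attains this rate. If $\theta>1$, the same construction gives minimax regret $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. Nearly root-$n$ learning is therefore possible from an infinitely differentiable deterministic policy that is arbitrarily close to a constant.

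## 1 Introduction

We consider batch reinforcement learning (RL) from a system that does not randomize. A pricing rule or feedback controller takes the action $b(s)$ in every state $s$. The recorded state-action pairs then lie on the graph of $b$, and the value of any other action must be extrapolated.

Chen, Qi and Wan (2023) proposed STEEL for such singular problems. They assume Bellman completeness for a class in $\mathcal H_k^{2c}$, the range of the $c$-th power of a kernel integral operator. With $n$ transitions and $1/2<c\le3/2$, their Theorem 2 gives regret of order $n^{-(2c-1)/(4c+2)}$, up to logarithmic and complexity factors. The operator integrates against the data distribution, so this source condition itself says that the value functions can be recovered stably from the support of the data. The case $c=1/2$ asks only for membership in the reproducing kernel Hilbert space (RKHS). There the bound is a constant.

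For the Gaussian kernel it is unclear whether a constant is the right answer. The functions in this RKHS are entire, so their values on a surface may determine them everywhere. We ask how small the regret can be when the surface is the graph of a smooth policy.

The relevant scale is the Gevrey order $\alpha$, under which derivatives of order $j$ grow like $(j!)^\alpha$. Order one means real analytic. With $\theta=\alpha d_S/(d_S+d_A)$, our results are as follows.

| Behavior policy | Minimax regret |
|---|---|
| Any deterministic policy of order $\alpha$, $\theta<1$ | at least $\exp\{-(\log n)^{\theta+o(1)}\}$ |
| Explicit policy $b_\alpha$, $\theta<1$ | $\exp\{-(\log n)^{\theta+o(1)}\}$ |
| Explicit policy $b_\alpha$, $\theta>1$ | $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$ |
| Any policy, randomized or not, bounded away from the boundary of the action space | at least $n^{-1/2}\exp(c\log n/\log\log n)$ |

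Below the threshold $\alpha=1+d_A/d_S$, no algorithm has a polynomial rate once the source condition is dropped. Above it, a suitable deterministic policy allows the condition to be dropped and the exponent $1/4$ to be raised to $1/2$. Both upper bounds are attained by STEEL with polynomial test functions and with its RKHS-norm constraint deleted.

The main technical result is an extrapolation inequality with the sharp exponent below the threshold. In that range the graph is pluripolar, so the usual Hölder stability estimates for analytic continuation fail. We obtain a replacement by removing the terms of a lacunary series one at a time, using the maximum principle in one complex variable.

Section 2 gives the setup and Section 3 an example. Section 4 defines the behavior policy and the algorithm, Section 5 states the results, and Section 6 concludes. The appendices discuss related work and contain all proofs.

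## 2 Preliminaries and Notations

Write $p=d_S\ge1$, $q=d_A\ge1$ and $d=p+q$. Let $\mathcal S=[-1,1]^p$, $\mathcal A=[-1,1]^q$ and $\mathcal Z=\mathcal S\times\mathcal A$, with points $z=(s,a)$. We consider a time-homogeneous Markov decision process (MDP) with discount $\gamma\in[0,1)$ and rewards $R_t=\widetilde R(S_t,A_t,S_{t+1})\in[-1,1]$.

A policy $\pi$ has action-value function $Q^\pi$ and Bellman operator
$$\mathcal B^\pi Q(z)=\mathbb E[R+\gamma Q(S',\pi(S'))\mid Z=z].$$
For a known reference distribution $\nu$ and a class $\Pi$ of deterministic policies, let
$$\mathcal V(\pi)=(1-\gamma)\,\mathbb E_{S\sim\nu}Q^\pi(S,\pi(S)),\qquad \operatorname{Regret}(\widehat\pi)=\sup_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\widehat\pi).$$
The data are $N$ independent trajectories of length $T$. We put $n=NT$ and write $\mathbb E_n$ for the average over the $n$ transitions. Under a deterministic behavior policy $b$ we have $A_t=b(S_t)$.

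A smooth policy $b$ has **Gevrey order** $\alpha\ge1$ if, for some $L_b\ge1$,
$$\|\partial^\mu b\|_\infty\le L_b^{|\mu|+1}(|\mu|!)^\alpha\quad\text{for all multi-indices }\mu.$$
Throughout, $\theta=\alpha p/d$.

Let $\mathcal H$ be the RKHS of the kernel $\exp(-|z-z'|^2/2)$ on $\mathcal Z$. Let $\mathcal E_B$ consist of the real functions on $\mathcal Z$ that have an entire extension with $|f(z)|\le Be^{B|z|^2}$ on $\mathbb C^d$. Each ball of $\mathcal H$, and each polynomial, lies in some $\mathcal E_B$.

*Additional notations.* $\mathcal P_m$ denotes the real polynomials of degree at most $m$ in $d$ variables, where $m\ge1$. We write $\|f\|_\infty=\sup_{\mathcal Z}|f|$ and $\|f\|_b=\sup_s|f(s,b(s))|$. Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters of the problem.

## 3 An Illustrative Example: A Contextual Bandit with Deterministic Logging

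This section is informal and is not used in the proofs. Take $\gamma=0$ and $p=q=1$, so that we observe the mean reward $r(s,b(s))$ with noise. If $b=0$, adding a multiple of $ae^{-|z|^2/2}$ to $r$ leaves these observations unchanged, and the best action cannot be learned.

Now let $b=wT_m$, where $T_m$ is the Chebyshev polynomial. On the graph, the monomials $s^ia^j$ with $i,j<m$ become polynomials of distinct degrees $i+mj$, so their coefficients are identified. To keep $b$ uniformly analytic, $w$ must be about $e^{-m}$. The highest power of $a$ then contributes about $e^{-m^2}$, which is visible only when $m^2\lesssim\log n$. Since the unresolved part of an analytic reward is roughly $e^{-m}$, this suggests regret near $\exp(-\sqrt{\log n})$.

In general, a function of Gevrey order $\alpha$ on $\mathcal S$ is described to accuracy $n^{-1/2}$ by about $(\log n)^{\alpha p}$ numbers, while $\mathcal P_m$ has dimension of order $m^d$. The data can therefore resolve degree at most about $(\log n)^\theta$. A Gaussian-kernel function requires degree about $\log n/\log\log n$ for polynomial accuracy, which suggests a threshold at $\theta=1$.

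The difficulty is to attain this count with one fixed policy, and for entire functions. When $\theta<1$, the bound on the Taylor tail beyond degree $(\log n)^\theta$ is far larger than the noise. An inequality for polynomials alone does not control that tail.

## 4 Policy Learning in Batch RL without Exploration

### 4.1 The Behavior Policy

For $l\ge1$, let $i(l)\in\{1,\dots,p\}$ and $k(l)\in\{1,\dots,q\}$ be the residues of $l$ modulo $p$ and $q$. Define
$$\xi_l=\lceil e^{\alpha l^2}\rceil,\qquad Y_l=(1+1/l)\,e^{(1-\alpha)l^2},\qquad M_l=\xi_lY_l,$$
$$\psi_l(x)=e^{-M_l}\cos(\xi_lx_{i(l)}),\qquad \beta(x)=\sum_{l>l_0}\psi_l(x)\,e_{k(l)}.\tag{1}$$
Here $e_1,\dots,e_q$ are the coordinate vectors, and $l_0$ is any fixed integer that is large enough in terms of $(\alpha,p,q)$.

For $\alpha>1$ put $b_\alpha(s)=\beta(s)$. For $\alpha=1$ put $b_1(s)=\beta(\arccos s_1,\dots,\arccos s_p)$, which is a Chebyshev series.

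The policy $b_\alpha$ has Gevrey order $\alpha$. For $\alpha>1$ this follows from $M_l\ge\xi_l^{1/\alpha}$ and $\xi^je^{-\xi^{1/\alpha}/2}\le(2\alpha j)^{\alpha j}$. For $\alpha=1$ the series converges on a complex neighborhood of $\mathcal S$. Increasing $l_0$ makes $b_\alpha$ arbitrarily small in any fixed $C^j$ norm. We assume $\|b_\alpha\|_\infty\le1/2$.

### 4.2 Policy Optimization

Let $\mathcal F$ be a class of candidate $Q$-functions. Set
$$m_n=\Big\lceil\frac{4\log n}{\log\log n}\Big\rceil,\qquad \mathcal W=\{w\in\mathcal P_{m_n}:\|w\|_\infty\le1\},\qquad \varepsilon_n=\frac{(\log n)^d}{\sqrt n}.$$
We keep only the first of STEEL's two uncertainty sets:
$$\Omega(\pi)=\Big\{Q\in\mathcal F:\ \sup_{w\in\mathcal W}\mathbb E_n\big[w(Z)\{R+\gamma Q(S',\pi(S'))-Q(Z)\}\big]\le\varepsilon_n\Big\}.$$
The estimate $\widehat\pi$ maximizes over $\Pi$, to within $1/n$, the quantity
$$\inf_{Q\in\Omega(\pi)}(1-\gamma)\,\mathbb E_{S\sim\nu}Q(S,\pi(S)).\tag{2}$$
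If some $\Omega(\pi)$ is empty, the output is arbitrary. The procedure needs no knowledge of $\alpha$ or of the behavior policy.

## 5 Theoretical Results

### 5.1 Technical Assumptions

**Assumption 1.** The initial law of the data and every transition law have densities at least $\kappa>0$ with respect to the uniform law on $\mathcal S$.

**Assumption 2.** $\mathcal F\subseteq\mathcal E_B$. For every $\pi\in\Pi$, $Q^\pi\in\mathcal F$ and $\mathcal B^\pi\mathcal F\subseteq\mathcal F$.

**Assumption 3.** For some $v<\infty$ and all $\epsilon\in(0,1)$, the sup-norm $\epsilon$-covering number of $\Pi$ is at most $(C/\epsilon)^v$.

Assumption 1 covers the states and says nothing about actions. Assumption 2 is Bellman completeness for a class defined without reference to the data.

For the lower bounds we fix one instance. Let $\nu$ be uniform, let $\Pi$ be the constant policies, and take
$$\mathcal F_0=\{g+c_0:\ \|g\|_{\mathcal H}\le1,\ |c_0|\le\gamma/(1-\gamma)\}\subseteq\mathcal E_{1/(1-\gamma)}.$$
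For a stationary behavior policy $\pi^b$, define
$$\mathfrak R_n(\pi^b)=\inf_{\widehat\pi}\ \sup\ \mathbb E\operatorname{Regret}(\widehat\pi).$$
The supremum is over the MDPs and initial laws satisfying Assumptions 1 and 2 with $\kappa=1/2$ and $\mathcal F=\mathcal F_0$. The estimator takes values in $\Pi$ and may know $\pi^b$. All bounds hold for every factorization $n=NT$.

### 5.2 Regret Bounds

We first bound a function on all of $\mathcal Z$ by its values on the graph of $b_\alpha$.

**Theorem 1 (Extrapolation).**

(a) Let $\theta<1$. For all $f\in\mathcal E_B$ and all $M\ge C$,
$$\|f\|_{b_\alpha}\le e^{-M}\quad\Longrightarrow\quad\|f\|_\infty\le\exp\big(-M^\theta e^{-C\sqrt{\log M}}\big).$$

(b) Let $\theta>1$. For all $m$ and all $P\in\mathcal P_m$, we have $\|P\|_\infty\le e^{Cm}\|P\|_{b_\alpha}$.

**Theorem 2 (Upper bounds).** Suppose Assumptions 1–3 hold and the behavior policy is $b_\alpha$. For all large $n$, with probability at least $1-2/n$, the estimator (2) satisfies
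$$\operatorname{Regret}(\widehat\pi)\le
\begin{cases}
\exp\big\{-(\log n)^\theta e^{-C\sqrt{\log\log n}}\big\},&\theta<1,\\[3pt]
n^{-1/2}\exp(C\log n/\log\log n),&\theta>1.
\end{cases}$$

**Theorem 3 (Lower bounds).** The following hold for all large $n$.

(a) If $b$ is any deterministic policy of Gevrey order $\alpha$ and $\theta<1$, then
$$\mathfrak R_n(b)\ge\exp\{-C(\log n)^\theta\log\log n\}.$$

(b) If $\pi^b$ is any stationary policy, possibly randomized, whose first action coordinate lies in $[-\rho,\rho]$ for some $\rho\in(0,1)$, then
$$\mathfrak R_n(\pi^b)\ge n^{-1/2}\exp(c\log n/\log\log n).$$

Since regret is at most $2$, Theorems 2 and 3 give the minimax rates.

**Corollary 1.** If $\theta<1$, then $\mathfrak R_n(b_\alpha)=\exp\{-(\log n)^{\theta+o(1)}\}$, and no policy of Gevrey order $\alpha$ achieves a larger exponent than $\theta$. If $\theta>1$, then $\mathfrak R_n(b_\alpha)=n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$.

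**Remark 1.** The models proving Theorem 3 have a known reward function and stationary, exponentially $\beta$-mixing trajectories, as in Chen, Qi and Wan (2023). They are also Bellman complete for a two-dimensional subclass of $\mathcal F_0$, which depends on $n$ and may be revealed to the learner. The bounds thus come from extrapolation and not from the size of the value class.

**Remark 2.** If $b$ is piecewise polynomial with finitely many pieces, as is a decision tree or a ReLU network, then a fixed nonzero polynomial vanishes on its graph. The proof of Theorem 3(a) then gives $\mathfrak R_n(b)\ge c$ for every $n$.

## 6 Conclusion

For Gaussian-kernel value functions, we have found the best regret exponent that a deterministic behavior policy of a given Gevrey order can support. Whether a polynomial rate is possible exactly at $\theta=1$ remains open, as do the precise lower-order factors. The upper bounds use exact analyticity, so they do not replace STEEL's guarantee for general kernels. They are asymptotic statistical statements, and we make no claim about computation or performance at moderate sample sizes.

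## Appendix A. Relation to Existing Work

Pessimistic methods reduce the coverage requirement to a single policy, measured by propensities (Jin et al., 2022) or by a ratio of Bellman residual norms (Xie et al., 2021). Haußmann et al. (2026) treat continuous actions through smoothed coverage or a norm equivalence in the action. Here each state reveals one action, and the target actions can be at positive distance from all the data.

That sufficiently complex feedback can identify a finite-dimensional system is classical (Gustavsson et al., 1977). Stable extrapolation from intervals is studied by Demanet and Townsend (2019) and Trefethen (2020). Kalavasis et al. (2024) use polynomial inequalities to transfer between distributions with densities. Our data have no density in $\mathcal Z$.

The closest mathematical work concerns pluripolar sets, the sets on which a nontrivial plurisubharmonic function equals $-\infty$. Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar. Coman et al. (2005), for curves, and Eroshkin (2007), in general, proved that a $p$-dimensional manifold of Gevrey order $\alpha$ in $\mathbb C^d$ is pluripolar when $\alpha p<d$. The ratio $\theta$ thus comes from their work, and Lemma 3 below is a version of Eroshkin's counting argument. Theorem 1(a) goes in the opposite direction: one of these pluripolar graphs determines every function in $\mathcal E_B$, with the best stability exponent that the count permits.

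Lacunary series appear in this subject in Levenberg et al. (1992). Lemma 5 is a form of the Faraday cage effect, for which see Chapman et al. (2015).

## Appendix B. Proof of Regret

Lemmas 1–5 are stated and proved in Appendix D.

**Proof of Theorem 2.** Write $m=m_n$. By Lemma 1(b), for large $n$ every function in $\mathcal E_{2B}$ is within $1/n$ of its Taylor polynomial of degree $m$. We list the transitions one trajectory after another.

*Step 1: noise.* For fixed $(w,Q,\pi)$, the terms
$$w(Z)\{R+\gamma Q(S',\pi(S'))-\mathcal B^\pi Q(Z)\}$$
are bounded martingale differences. They are Lipschitz in $(w,Q,\pi)$ for the sup norms, because $\mathcal F$ is uniformly bounded and uniformly Lipschitz. At radius $C/n$, the logarithmic covering numbers of $\mathcal W$, $\mathcal F$ and $\Pi$ are at most $Cm^d\log n$. By Azuma's inequality and a union bound, with probability at least $1-1/n$ all the corresponding averages have absolute value at most $C(m^d\log n/n)^{1/2}\le\varepsilon_n$.

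On this event $Q^\pi\in\Omega(\pi)$ for every $\pi$. Take any $Q\in\Omega(\pi)$, put $g=\mathcal B^\pi Q-Q\in\mathcal E_{2B}$, and let $P$ be its Taylor polynomial. If $P=0$, then $\|g\|_\infty\le1/n$. Otherwise the test function $w=P/\|P\|_\infty$ gives
$$\|P\|_\infty\,\mathbb E_nw^2\le\mathbb E_n[wg]+1/n\le3\varepsilon_n.\tag{3}$$

*Step 2: states.* Divide $\mathcal S$ into $J^p$ equal cells, where $J=\lceil n^{1/(4p)}\rceil$. By Assumption 1 and Azuma's inequality, with probability at least $1-1/n$ every cell contains at least $\kappa nJ^{-p}/2$ of the states.

Suppose $s\mapsto\phi(s,b_\alpha(s))$ has sup norm and Lipschitz constant at most $K$. Then its absolute value is at least $\|\phi\|_{b_\alpha}/2$ on a cube of side $c\|\phi\|_{b_\alpha}/K$. Counting the cells inside that cube gives
$$\|\phi\|_{b_\alpha}\le CK/J\qquad\text{or}\qquad\mathbb E_n\phi^2\ge cK^{-p}\|\phi\|_{b_\alpha}^{p+2}.\tag{4}$$

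*Step 3: extrapolation.* Let $\theta<1$. Since $\|P\|_\infty\le C$, (3) gives $\mathbb E_ng^2\le C\varepsilon_n$. Applying (4) to $g$ with $K=C$ gives $\|g\|_{b_\alpha}\le n^{-c}$. Theorem 1(a) with $M=c\log n$ then bounds $\|g\|_\infty$ by the stated rate.

Let $\theta>1$. Theorem 1(b) gives $\|w\|_{b_\alpha}\ge e^{-Cm}$, and by Lemma 1(a) we can apply (4) to $w$ with $K=e^{Cm}$. Since $e^{Cm}=n^{o(1)}$, the first alternative fails for large $n$. Hence $\mathbb E_nw^2\ge e^{-Cm}$, and (3) gives $\|g\|_\infty\le e^{Cm}\varepsilon_n$.

*Step 4: values.* By contraction, $(1-\gamma)\|Q-Q^\pi\|_\infty\le\|g\|_\infty$. So the objective (2) differs from $\mathcal V(\pi)$ by at most the bound in Step 3, uniformly in $\pi$. The regret is at most twice that bound plus $1/n$. ∎

**Proof of Theorem 3.** (a) Take $m=\lceil C(\log n)^\theta\rceil$ with $C$ large. Lemma 3 provides $P\in\mathcal P_m$ with $\|P\|_\infty=1$ and $\|P\|_b\le n^{-1/2}$. Let $W=a_1P^2$.

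By Lemma 1(a), the average of $P^2$ over each of the boxes $\mathcal Z\cap\{\pm a_1\ge1/2\}$ is at least $C^{-m}$. Lemma 2 therefore applies with $\ell=2m+1$, $\delta=n^{-1/2}$ and $\Delta=C^{-m}$. It gives $\mathfrak R_n(b)\ge e^{-Cm\log m}$.

(b) Let $\ell$ be the largest odd integer below $\log n/(2\log\log n)$. Apply Lemma 2 with $W=a_1^\ell$, $\delta=\rho^\ell$ and $\Delta=e^{-d/2}$. For large $n$ we have $(C\ell)^{-\ell/2}\ge n^{-1/4}$, while $\rho^{-\ell}=n^{o(1)}$. The resulting bound is $c\rho^{-\ell}n^{-1/2}$. ∎

## Appendix C. Proof of the Extrapolation Inequality

We write psh for plurisubharmonic. We use only that $\log|F|$ is psh for entire $F$, that subtracting the real part of an entire function preserves this property, and that psh functions are subharmonic along holomorphic curves. We take $l_0$ so large that each inequality asserted below for large $l$ holds for all $l>l_0-d$.

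### C.1 Coordinates

Put $G_l=\xi_l(Y_{l-p}-Y_l)$. The sequence $Y_l$ decreases, and
$$M_l\asymp e^{l^2},\qquad Y_{l-p}-Y_l\asymp\begin{cases}e^{(1-\alpha)(l-p)^2},&\alpha>1,\\ l^{-2},&\alpha=1.\end{cases}\tag{5}$$
In particular, $G_l\ge6$ and $\xi_l(Y_l-Y_{l+p})\ge l$ for large $l$.

Let $\beta_l$ be the partial sum of (1) through index $l$, so that $\beta_{l_0}=0$. Define
$$\Sigma_l=\{x\in\mathbb C^p:\ |\operatorname{Im}x_{i(j)}|\le Y_j\ \text{ for } l-p<j\le l\},$$
$$D_l=\Sigma_l\times\{h\in\mathbb C^q:\|h\|_\infty\le1\}.$$
On $\Sigma_l$, the last $p$ terms of $\beta_l$ have modulus at most $1$. Each earlier term has modulus at most $\exp\{-\xi_j(Y_j-Y_{j+p})\}\le e^{-j}$. Hence
$$\|\beta_l(x)\|_\infty\le p+1\quad\text{on }\Sigma_l.\tag{6}$$

For a psh function $v$ on $\mathbb C^d$, put $v_l(x,h)=v(x,\beta_l(x)+h)$. Then
$$v_{l-1}(x,h)=v_l\big(x,\ h-\psi_l(x)e_{k(l)}\big).\tag{7}$$
Call $v$ *admissible at level $l$* if $v_l\le0$ on $D_l$ and $v_{l-1}\le0$ on $D_{l-1}$.

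### C.2 Removing One Frequency

We construct sets $K_l\subseteq D_l$ and numbers $\omega_l>0$ such that, for $l>l_0$, $U\ge0$ and every $v$ admissible at level $l$,
$$v_l\le-U\text{ on }K_l\quad\Longrightarrow\quad v_{l-1}\le-\omega_lU\text{ on }K_{l-1}.\tag{8}$$

**The case $\theta>1$.** Set
$$K_l=\{(x,h):\ x\in\mathbb R^p,\ |h_{k(j)}|\le e^{-M_{j+q}}\text{ for }l-q<j\le l\},$$
$$\omega_l=\Big(1-\frac2{M_l}\Big)\frac{G_l-3}{G_l+M_{l+q}}.$$
Suppose $v_l\le-U$ on $K_l$. By the three-lines theorem in $x_{i(l)}$, we have $v_l\le-(1-2/M_l)U$ on the enlargement of $K_l$ that allows $|\operatorname{Im}x_{i(l)}|\le2/\xi_l$.

Fix a point of $K_{l-1}$, and regard $v_{l-1}$ as a function of $x_{i(l)}$ alone. It is nonpositive for $|\operatorname{Im}x_{i(l)}|\le Y_{l-p}$. Use Lemma 5 with
$$(\xi,Y,Y')=(\xi_l,Y_{l-p},Y_l),\qquad h=h_{k(l)},\qquad\sigma=M_l,\qquad\tau=M_{l+q}.$$
By part (a), at points of the set $E$ the argument on the right of (7) lies in the enlargement of $K_l$. Part (b) then gives (8).

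By (5), $\log(M_{l+q}/G_l)=-2d(\theta-1)l+O(1)$. Therefore
$$\sum_l(1-\omega_l)<\infty.\tag{9}$$

**The case $\theta<1$.** Set
$$\eta_l=\exp\Big\{-\frac{\alpha q}{d}\Big(l+\frac p2\Big)^2\Big\},\qquad\tau_l=2\xi_{l+q}\eta_{l+q},\qquad\Lambda_l=\frac{Y_{l-p}-Y_l}{\eta_{l-p}}.$$
From (5),
$$\log\frac{\Lambda_{l+1}}{\Lambda_l}=2(1-\theta)l+O(1),\qquad\log\frac{\tau_{l+1}}{\tau_l}=2\theta l+O(1).\tag{10}$$
So for large $l$, both sequences exceed $2$ and at least double at each step. The identity $\eta_{l+q}/\eta_{l-p}=e^{\alpha l^2-\alpha(l+q)^2}$ also gives
$$\Lambda_l\tau_l\le4G_l.\tag{11}$$

For $0\le\lambda\le\Lambda_{l+1}$, let $K_l(\lambda)$ be the set defined by
$$|\operatorname{Im}x_{i(j)}|\le Y_j-\lambda\eta_j\quad(l-p<j\le l),\qquad|h_{k(j)}|\le e^{-\lambda\tau_j}\quad(l-q<j\le l).$$
The strip widths are positive, since $\lambda\eta_j\le\Lambda_{j+p}\eta_j=Y_j-Y_{j+p}$. We take
$$K_l=K_l(\Lambda_{l+1}),\qquad\omega_l=\frac{\Lambda_l}{10\Lambda_{l+1}}.$$

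Suppose $v_l\le-U$ on $K_l$. Lemma 4 gives $v_l\le-U\Lambda_l/\Lambda_{l+1}$ on $K_l(\Lambda_l)$. Fix a point of $K_{l-1}=K_{l-1}(\Lambda_l)$. It satisfies
$$|\operatorname{Im}x_{i(l)}|\le Y_l,\qquad|h_{k(l)}|\le e^{-\sigma},\qquad\text{where }\sigma=\Lambda_l\tau_{l-q}=2\xi_l\Lambda_l\eta_l.$$
All its other coordinates satisfy the constraints of $K_l(\Lambda_l)$.

Put $\tau=\Lambda_l\tau_l$, so that $4\le\sigma\le\tau$. We also have $\sigma\le\xi_lY_l$, because $2\Lambda_l\eta_l\le\Lambda_{l+p}\eta_l\le Y_l$. Vary $x_{i(l)}$ alone and use Lemma 5 with $(\xi,Y,Y')=(\xi_l,Y_{l-p},Y_l)$. On the set $E$, part (a) gives
$$|\operatorname{Im}x_{i(l)}|\le Y_l-\frac{\sigma-2}{\xi_l}\le Y_l-\Lambda_l\eta_l.$$
At these points the argument on the right of (7) therefore lies in $K_l(\Lambda_l)$. By (11), the factor $(G_l-3)/(G_l+\tau)$ in part (b) is at least $1/10$. This proves (8).

### C.3 Localization

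For $\alpha>1$ the data control only a bounded range of real $x$, so we need a local form of (8). Put
$$X_l=[-1+1/l,\ 1-1/l]^p,\qquad\delta_l=pl^4Y_{l-p}^2.$$
Let $u$ be admissible at level $l$, with $u_l\le-U$ on $K_l\cap\{\operatorname{Re}x\in X_l\}$. For $x^0\in X_{l-1}$ define
$$\varphi(x)=Ul^4\sum_{i=1}^p\Big\{\operatorname{Re}\big[(x_i-x_i^0)^2\big]+Y_{l-p}^2\Big\}.$$
On $\Sigma_{l-1}\supseteq\Sigma_l$ we have $\varphi\ge Ul^4|\operatorname{Re}x-x^0|^2$. Thus $\varphi\ge0$ there, and $\varphi\ge U$ when $\operatorname{Re}x\notin X_l$. So $v=u-\varphi$ is admissible and $v_l\le-U$ on all of $K_l$.

At points with $\operatorname{Re}x=x^0$ we have $\varphi\le\delta_lU$. Applying (8) and letting $x^0$ vary gives
$$u_{l-1}\le-(\omega_l-\delta_l)U\quad\text{on }K_{l-1}\cap\{\operatorname{Re}x\in X_{l-1}\}.\tag{12}$$

For $\alpha=1$ we put $X_l=\mathbb R^p$ and $\delta_l=0$, and (12) is just (8). In both cases $\delta_l\le Ce^{-cl^2}$, so $\delta_l\le\omega_l/2$ for large $l$.

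### C.4 Iteration

Let $X=[-1,1]^p$ if $\alpha>1$, and $X=\mathbb R^p$ if $\alpha=1$.

**Proposition 1.** Let $F$ be entire, with $|F(x,a)|\le1$ whenever $\|\operatorname{Im}x\|_\infty\le2$ and $\|a\|_\infty\le p+2$. Suppose $|F(x,\beta(x))|\le e^{-M}$ on $X$, where $M\ge C$. Then $|F|\le e^{-\Phi(M)}$ on $[-c,c]^d$, where
$$\Phi(M)=cM\quad(\theta>1),\qquad\Phi(M)=M^\theta e^{-C\sqrt{\log M}}\quad(\theta<1).$$

*Proof.* By (6), $u=\log|F|$ is admissible at every level. Let $L$ be the largest index with $M_L\le M$, so that $L=\sqrt{\log M}+O(1)$.

For $x\in X$ and $\|h\|_\infty\le e^{-M_{L+1}}$, the point $\beta_L(x)+h$ is within $3e^{-M}$ of $\beta(x)$ in each coordinate. Cauchy's estimate bounds each $|\partial F/\partial a_k|$ by $1$ between these points. Hence
$$u_L\le-M/2\quad\text{on }X\times\{\|h\|_\infty\le e^{-M_{L+1}}\}.\tag{13}$$

Let $\theta>1$. The set in (13) contains $K_L\cap\{\operatorname{Re}x\in X_L\}$. Apply (12) for $l=L,\dots,l_0+1$. By (9), the product of the factors $\omega_l-\delta_l$ is bounded below independently of $L$.

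Let $\theta<1$. By (5) and (10), for $|j-L|\le d$ the ratios $\Lambda_{L+1}\eta_j/Y_j$ and $\Lambda_{L+1}\tau_j/M_{L+1}$ are $e^{O(L)}$, because the quadratic terms in their logarithms cancel. So, with $\epsilon=e^{-CL}$,
$$K_L\subseteq\big\{|\operatorname{Im}x_{i(j)}|\le(1-\epsilon)Y_j\ \ (L-p<j\le L),\quad\|h\|_\infty\le e^{-\epsilon M_{L+1}}\big\}.$$
Apply Lemma 4 to (13), taking $\Lambda=1$, $\lambda=\epsilon$, the $\eta$'s equal to the strip widths and the $\tau$'s equal to $M_{L+1}$. When $\alpha>1$, first subtract the function $\varphi$ of C.3 with $l=L$, $U=M/2$ and $x^0\in X_L$, which extends (13) to all real $x$. We obtain
$$u_L\le-(\epsilon-\delta_L)M/2\le-\epsilon M/4\quad\text{on }K_L\cap\{\operatorname{Re}x\in X_L\}.$$
Now apply (12) repeatedly. The factors telescope:
$$\prod_{l=l_0+1}^L(\omega_l-\delta_l)\ge20^{-L}\frac{\Lambda_{l_0+1}}{\Lambda_{L+1}}\ge e^{-(1-\theta)L^2-CL}\ge M^{\theta-1}e^{-C\sqrt{\log M}}.$$

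In both cases $u=u_{l_0}\le-\Phi(M)$ on $K_{l_0}\cap\{\operatorname{Re}x\in X_{l_0}\}$. This set contains a fixed real cube about the origin. ∎

**Proof of Theorem 1.** (a) Apply Proposition 1 to
$$F(x,a)=\begin{cases}C^{-1}f(x,a)\exp(-B\sum_ix_i^2),&\alpha>1,\\ C^{-1}f(\cos x_1,\dots,\cos x_p,a),&\alpha=1.\end{cases}$$
It gives $|f|\le Ce^{-\Phi(M)}$ on a fixed nondegenerate box in $\mathcal Z$. By Lemma 1(a) and (b), for every $m$,
$$\|f\|_\infty\le C^m\big(e^{-\Phi(M)}+m^{-m/3}\big).$$
Taking $m=\lfloor c\,\Phi(M)\rfloor$ with $c$ small gives $\|f\|_\infty\le e^{-\Phi(M)/3}$ for large $M$.

(b) Here $\alpha>1$. Suppose $\|P\|_\infty=1$ and $\|P\|_{b_\alpha}\le e^{-M}$ with $M\ge C$. By Lemma 1(a), Proposition 1 applies to $F=C^{-m}P(x,a)\exp(-m\sum_ix_i^2)$. Hence $|P|\le C^me^{-cM}$ on a fixed cube. A second use of Lemma 1(a) gives $1\le C^me^{-cM}$, so $M\le Cm$. ∎

## Appendix D. Supporting Lemmas

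**Lemma 1.**

(a) For each nondegenerate box $I\subset\mathbb R^d$ there is $C$ such that $|P(z)|\le C^m(1+|z|)^m\|P\|_{L^2(I)}$ for all $P\in\mathcal P_m$ and $z\in\mathbb C^d$. Consequently $P$ and its gradient are at most $C^m\|P\|_\infty$ on any fixed bounded set.

(b) The functions in $\mathcal E_B$ are uniformly Lipschitz on $\mathcal Z$. Each is within $Cm^{-m/3}$ of its Taylor polynomial of degree $m$ on $\mathcal Z$.

(c) The unit ball of $\mathcal H$ lies in $\mathcal E_1$. For $W\in\mathcal P_\ell$, we have $\|e^{-|z|^2/2}W\|_{\mathcal H}\le(C\ell)^{\ell/2}\|W\|_\infty$.

*Proof.* (a) Expand $P$ in the product Legendre basis of $I$. The Legendre polynomial of degree $j$ has modulus at most $(1+2|x|)^j$ on $\mathbb C$. The gradient bound follows from Cauchy's estimate.

(b) Apply Cauchy's estimate to $\zeta\mapsto f(\zeta z)$ on $|\zeta|=\sqrt j$. It bounds the homogeneous part of degree $j\ge1$ by $Be^{Bdj}j^{-j/2}$ on $\mathcal Z$. Sum over $j>m$. The Lipschitz bound also follows from Cauchy's estimate.

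(c) The functions $z^\mu e^{-|z|^2/2}/\sqrt{\mu!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). The first claim follows by Cauchy–Schwarz. For $W=\sum_\mu c_\mu z^\mu$, the squared norm is $\sum_\mu\mu!\,c_\mu^2\le\ell!\sum_\mu c_\mu^2$. Parseval's identity on the unit torus and part (a) bound the last sum by $C^\ell\|W\|_\infty^2$. ∎

**Lemma 2.** Let $W\in\mathcal P_\ell$ satisfy $\|W\|_\infty\le1$, with $|W|\le\delta$ at all state-action pairs used by $\pi^b$. Suppose that
$$a\mapsto\int e^{-|(s,a)|^2/2}W(s,a)\,\nu(ds)$$
takes a value at least $\Delta>0$ and a value at most $-\Delta$. Then
$$\mathfrak R_n(\pi^b)\ge c\,\Delta\min\{(C\ell)^{-\ell/2},\ (\delta\sqrt n)^{-1}\}.$$

*Proof.* We use Le Cam's two-point method. Let $\epsilon=\frac16\min\{(C\ell)^{-\ell/2},(\delta\sqrt n)^{-1}\}$ and $f_\pm=\pm\epsilon e^{-|z|^2/2}W$. By Lemma 1(c), $\|f_\pm\|_\infty\le\|f_\pm\|_{\mathcal H}\le1/2$.

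Put $\chi(s)=\operatorname{sign}(s_1)$. For $f\in\{f_+,f_-\}$, take the reward $\chi(S')$ and the transition density $1+f(z)\chi(s')$ with respect to $\nu$. This density is at least $1/2$, which also gives exponential mixing.

For $Q=g+c_0\in\mathcal F_0$,
$$\mathcal B^\pi Q=\Big(1+\gamma\int\chi(s)g(s,\pi(s))\,\nu(ds)\Big)f+\gamma\int Q(s,\pi(s))\,\nu(ds).$$
This lies in the compact set $\{c_1f+c_2:|c_1|\le2,\ |c_2|\le\gamma/(1-\gamma)\}\subseteq\mathcal F_0$. By contraction, so does $Q^\pi$. Thus Assumption 2 holds.

Start the data from the stationary law. This law, and every transition law met in the data, has density $1+y\chi$ with $|y|\le\min(\epsilon\delta,1/2)$. The Kullback–Leibler divergence between two such densities is at most $8\epsilon^2\delta^2$. The data contain at most $2n$ states, so the divergence between the two models is at most $16n\epsilon^2\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

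For the constant policy $a$, put $\bar f=\int f(s,a)\,\nu(ds)$ and $\tilde f=\int f(s,a)\chi(s)\,\nu(ds)$. Started from $\nu$, the means $y_t=\mathbb E\chi(S_t)$ satisfy $y_0=0$ and $y_{t+1}=\bar f+\tilde fy_t$. Hence
$$\mathcal V(a)=\frac{\bar f}{1-\gamma\tilde f},\qquad\frac12\le1-\gamma\tilde f\le\frac32.$$
Each model has optimal value at least $2\epsilon\Delta/3$, and no policy in $\Pi$ has positive value in both. In one of the two models, any estimator therefore has regret at least $2\epsilon\Delta/3$ with probability at least $1/4$. ∎

**Lemma 3** (after Eroshkin, 2007). Let $b$ have Gevrey order $\alpha$, with $\theta<1$. For all large $m$ there is $P\in\mathcal P_m$ with $\|P\|_\infty=1$ and $\|P\|_b\le\exp(-cm^{1/\theta})$.

*Proof.* Put $M=\lfloor c_1m^{1/\theta}\rfloor$ and $r=(2pL_bM^{\alpha-1})^{-1}$. Divide $\mathcal S$ into at most $CM^{(\alpha-1)p}$ cubes of half-side at most $r/2$.

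At the center of a cube, let $\tilde b$ be the Taylor polynomial of $b$ of degree $M-1$. On the complex polydisc of radius $r$, its homogeneous part of degree $j$ is bounded by
$$L_b^{j+1}(j!)^{\alpha-1}(pr)^j\le L_b2^{-j}.$$
So $\tilde b$ is bounded by $2L_b$ there. Taylor's theorem likewise gives $\|b-\tilde b\|_\infty\le L_b4^{-M}$ on the cube.

Require $P(s,\tilde b(s))$ to vanish to order $M$ at the center of every cube. This imposes at most $CM^{\alpha p}$ linear conditions, fewer than $\dim\mathcal P_m$ when $c_1$ is small. Choose a solution with $\|P\|_\infty=1$.

By Lemma 1(a), $|P(s,\tilde b(s))|\le C^m$ on each polydisc. The Schwarz lemma improves this to $C^m2^{-M}$ on the cube. Replacing $\tilde b$ by $b$ costs at most $C^m4^{-M}$. Since $1/\theta>1$, the claim follows. ∎

The last two lemmas use the extended maximum principle (Ransford, 1995). It states that a subharmonic function on an open subset of a strip is nonpositive if it is bounded above and has nonpositive upper limits at all finite boundary points. The three-lines theorem is a consequence. We allow subharmonic functions to be identically $-\infty$.

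**Lemma 4.** Let $\eta_i,\tau_k\ge0$ and $\Lambda>0$, with $\Lambda\eta_i\le Y_i$. For $0\le\lambda\le\Lambda$ put
$$K(\lambda)=\{(x,h):\ |\operatorname{Im}x_i|\le Y_i-\lambda\eta_i,\ |h_k|\le e^{-\lambda\tau_k}\text{ for all }i,k\}.$$
If $v$ is psh, $v\le0$ on $K(0)$ and $v\le-U$ on $K(\Lambda)$, then $v\le-U\lambda/\Lambda$ on $K(\lambda)$.

*Proof.* Given $(x,h)\in K(\lambda)$, write $\operatorname{Im}x_i=c_i(Y_i-\lambda\eta_i)$ with $c_i\in[-1,1]$. The holomorphic curve
$$\zeta\mapsto\Big(\big(\operatorname{Re}x_i+\mathrm i\,c_i(Y_i-\zeta\eta_i)\big)_i,\ \big(h_ke^{(\lambda-\zeta)\tau_k}\big)_k\Big)$$
passes through $(x,h)$ at $\zeta=\lambda$. It maps each line $\operatorname{Re}\zeta=\lambda'\in[0,\Lambda]$ into $K(\lambda')$. Apply the three-lines theorem along this curve. ∎

**Lemma 5.** Let $0<Y'<Y$, $G=\xi(Y-Y')\ge3$ and $\psi(x)=e^{-\xi Y'}\cos(\xi x)$. Let $0\le\sigma\le\min(\tau,\xi Y')$ and $|h|\le e^{-\sigma}$, and put
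$$E=\{x\in\mathbb C:\ |h-\psi(x)|\le e^{-\tau}\}.$$

(a) Every $x\in E$ satisfies $|\operatorname{Im}x|\le Y'-(\sigma-2)/\xi$.

(b) Let $v$ be subharmonic on $\mathbb C$, with $v\le0$ for $|\operatorname{Im}x|\le Y$ and $v\le-U\le0$ on $E$. Then
$$v(x)\le-U\,\frac{G-3}{G+\tau}\qquad\text{for }|\operatorname{Im}x|\le Y'.$$

*Proof.* Write $y=|\operatorname{Im}x|$, and recall that $\sinh(\xi y)\le|\cos(\xi x)|\le e^{\xi y}$.

(a) On $E$ we have $|\psi|\le2e^{-\sigma}$. Hence $e^{\xi y}\le1+4e^{\xi Y'-\sigma}\le e^{\xi Y'-\sigma+2}$.

(b) For $y=Y$ we have $|h-\psi|\ge(e^G-3)/2\ge e^{G-2}$. On $\{y<Y\}\setminus E$, the function
$$v(x)+U\,\frac{G-2-\log|h-\psi(x)|}{G-2+\tau}$$
is subharmonic and at most $U$. Its upper limits are nonpositive on the two boundary lines and on $\partial E$, so it is nonpositive. For $y\le Y'$ we have $\log|h-\psi|\le1$, which gives the claim outside $E$. On $E$ the claim is immediate. ∎
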